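# Multilevel Nyström Regularization beyond Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström regularization attains the minimax rate of kernel regression at a cost per sample that is nearly linear in the effective dimension, but only for regularity $r\le1$. We show that this restriction is intrinsic to the usual scheme, and then remove it. Our estimator sums successive differences between nested Nyström spaces and estimates the finer differences on subsamples. For every regularity $r\ge1/2$ and capacity exponent $s\in(0,1]$, it attains the rate $n^{-r/(2r+s)}$ with $\tilde O(n^{1+s/(2r+s)})$ kernel evaluations. An early-stopping rule attains the same rate without knowing $r$ or $s$, at an additional cost $\tilde O(n^{1+s/(2+2s)})$. Up to logarithmic factors, adaptation is therefore computationally free for $r\le1+s/2$.

## 1. Introduction

Kernel ridge regression (KRR) and more general spectral algorithms attain the minimax rate $n^{-r/(2r+s)}$, where $r$ measures the regularity of the target and $s$ the capacity of the kernel [1, 2]. Their exact implementation reads all $n^2$ entries of the kernel matrix. Nyström regularization with leverage score sampling and preconditioning [3, 4, 5] lowers this cost to $n$ times the effective dimension, that is, to $\tilde O(n^{1+s/(2r+s)})$. This product is the natural benchmark, since it is also a lower bound for approximating the KRR coefficients [6]. However, the guarantees cover only $1/2\le r\le1$, and their cost presupposes that the right regularization parameter is known.

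Two approaches for general kernels reach $r>1$. The first projects a spectral algorithm of high qualification onto a random subspace [7, 8]. The analysis of Lin and Cevher [7] requires dimension $n^{rs/(2r+s)}$, so the cost *increases* with the regularity. The second is divide-and-conquer, whose blocks may have any size polynomially larger than $n^{1/(2r+s)}$ [9]. For $r>1$, the better of the two costs about $n^{1+\min\{rs,1\}/(2r+s)}$. This exceeds the benchmark polynomially whenever $s<1$. To our knowledge, it has remained open whether the benchmark can be reached.

Parameter selection adds a second cost. Hold-out [10] and the Lepskii principle [11] fit their smallest candidate parameter on a constant fraction of the data. So do the rules that compare only neighboring estimates, introduced for KRR by Lin [12] and extended to random features in [13]. If $r=1/2$ must be covered, this fit costs $\tilde O(n^{1+s/(1+s)})$ with the best known solver, however smooth the target is. Nguyen and Mücke [14] also select the number of random features from the data, but they evaluate every feature at every sample.

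This paper addresses both costs. First, we propose *multilevel Nyström regularization* (MNR), in which most samples are compared with few centers and few samples with all of them. MNR reaches the benchmark for every $r\ge1/2$. Second, we give a selection rule that measures successive differences along the regularization path on subsamples, and then fits the full sample once. The selection costs at most $\tilde O(n^{5/4})$ kernel evaluations and loses no logarithm in the learning rate.

Several ingredients come from earlier work. Telescoping with level-dependent sample sizes is the multilevel Monte Carlo principle [15, 16], and the resulting pattern of matrix entries resembles hyperbolic cross discretization [17]. The centers are drawn as in [5]. The neighbor-only scan and its two-case telescoping analysis are due to Lin [12]. That a squared norm is easier to estimate than the underlying function is classical [18], and was used for model selection in [19].

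## 2. Nyström Regularization and Saturation

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $K(x,x)\le1$. Let $(\mathcal H_K,\|\cdot\|_K)$ be its RKHS and $K_x=K(x,\cdot)$. We observe $3n$ independent pairs from a distribution $\rho$ on $\mathcal X\times\mathbb R$, divided into samples $D_0,D_1,D_2$ of size $n$. Write $f_\rho$ for the regression function, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and
$$L_Kf=\int f(x)K_x\,d\rho_X,\qquad \mathcal N(\lambda)=\mathrm{Tr}\big(L_K(L_K+\lambda)^{-1}\big).$$
We make three standard assumptions.

**Assumption 1.** $\mathbb E[e^{t(y-f_\rho(x))}\mid x]\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$, almost surely.

**Assumption 2.** $f_\rho=L_K^rh_\rho$ for some $r\ge1/2$ and $\|h_\rho\|_\rho\le B$.

**Assumption 3.** $\mathcal N(\lambda)\le C_0\lambda^{-s}$ for some $s\in(0,1]$ and all $\lambda>0$.

By Assumption 2, we may regard $f_\rho$ as an element of $\mathcal H_K$ with $\|f_\rho\|_K\le B$. Fix an integer $p\ge r$. The constants $c,C$ depend only on $p,r,s,B,C_0,\sigma$, and "large $n$" means that $n$ exceeds such a constant. The notation $\tilde O$ hides such a constant and a fixed power of $\log n$. All bounds are thus uniform over the kernels and distributions satisfying the assumptions.

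A Nyström method chooses centers $z_1,\dots,z_m$, computes $K(x_i,z_l)$ for every training input and every center, and returns a function in the span of the $K_{z_l}$. For $r\le1$, $m=\tilde O(n^{s/(2r+s)})$ centers suffice [3]. The following proposition shows that no choice of centers or filter extends this to $r>1$.

**Proposition 2.1.** *Let $r\ge1$, $s\in(0,1]$ and $m\ge1$. There are $K$ and $\rho$ satisfying Assumptions 1–3, with $B=2^r$ and $C_0=2$, such that every linear combination $g$ of at most $m$ functions $K_z$ satisfies*
$$\|g-f_\rho\|_\rho\ge\tfrac14(2m)^{-1/s}.$$

The minimax rate therefore forces $m\ge cn^{rs/(2r+s)}$ in the worst case. To reach the benchmark, a method must keep this many centers while leaving most of the values $K(x_i,z_l)$ uncomputed.

## 3. Multilevel Nyström Regularization and Parameter Selection

We begin with nested sets of centers. Put $q=\lceil\log^2n\rceil$, $\lambda_j=2^{-j}$ and $W_0=0$. At level $j\ge1$, take $q2^j$ unused inputs of $D_0$ and keep each independently with probability
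$$\pi_j(x)=\lambda_{j-1}\langle K_x,(W_{j-1}+\lambda_{j-1})^{-1}K_x\rangle_K\le1 .$$
Then set
$$W_j=\frac1{q2^j}\sum_{z\text{ kept at level }j}\frac{K_z\otimes K_z}{\pi_j(z)}.$$
There are enough inputs as long as $q2^{j+1}\le n$. By the Woodbury identity, $\pi_j(x)$ involves only the kernel values among $x$ and the points kept at level $j-1$.

Let $m_j$ be the number of points kept at level $j$. Let $V_j$ be the span of the $K_z$ kept at levels up to $j$, with $V_0=\{0\}$. Let $P_j$ be the orthogonal projection of $\mathcal H_K$ onto $V_j$, and $Q_j=P_j-P_{j-1}$. Put
$$\nu_j=\mathcal N(\lambda_j)+q^5,\qquad d_j=m_j/q+q^5 .$$
The observable $d_j$ estimates $\nu_j$. By the definition of $\mathcal N$, the sequence $\nu_j$ is nondecreasing and $\lambda_j\nu_j$ is nonincreasing.

**Definition 3.1 (MNR).** Let $0\le k\le J$ and $\lambda=\lambda_k$. Let $D'=\{(x_i,y_i)\}_{i=1}^b$ be independent of the centers, with $q^3/\lambda_J\le b\le n$. Let $a$ be the largest $j\le J$ with $q^2\lambda_j\ge\lambda$, so that $a\ge k$. Set
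$$n_a=b,\qquad n_j=\Big\lceil\max\Big\{\frac{q^2b\lambda_j}{\lambda},\frac{q^3}{\lambda_j}\Big\}\Big\rceil\le b\quad(a<j\le J).\tag{3.1}$$
With $\hat T_j=n_j^{-1}\sum_{i\le n_j}K_{x_i}\otimes K_{x_i}$ and $\hat y_j=n_j^{-1}\sum_{i\le n_j}y_iK_{x_i}$, define on $V_J$
$$\tilde T=P_a\hat T_aP_a+\sum_{j=a+1}^J\big(P_j\hat T_jP_j-P_{j-1}\hat T_jP_{j-1}\big),\qquad
\tilde y=P_a\hat y_a+\sum_{j=a+1}^JQ_j\hat y_j .$$
The MNR estimate is $f_{D',k}=h^p$, where $h^0=0$ and
$$(\tilde T+\lambda)h^t=\tilde y+\lambda h^{t-1},\qquad t=1,\dots,p .$$
If $\tilde T+\lambda$ is singular, set $f_{D',k}=0$.

The population counterpart is the iterated Tikhonov approximation $g_k=g^p$ in the finest space, defined by $g^0=0$ and
$$g^t=\arg\min_{g\in V_J}\big\{\|g-f_\rho\|_\rho^2+\lambda_k\|g-g^{t-1}\|_K^2\big\}.\tag{3.2}$$
We compare the two in the computable inner product $\langle g,g'\rangle_\circ=\langle g,(W_J+\lambda_J)g'\rangle_K$.

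An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-n^Ce^{-cq}$. Lemma 4.2 below defines such an event $\mathcal E$, which depends only on the construction of the centers. On it, $\|g\|_\rho\le\sqrt2\|g\|_\circ$ for every $g$.

**Proposition 3.2.** *Suppose Assumptions 1 and 2 hold and $n$ is large. Condition on any outcome of the construction in $\mathcal E$. Then $f_{D',k}$ uses $\tilde O(\nu_J)$ centers and, including their construction,*
$$\tilde O(b\nu_k+\nu_J/\lambda_J)\tag{3.3}$$
*kernel evaluations. For each fixed $w\in V_J$, w.o.p.,*
$$\|f_{D',k}-g_k\|_\circ\le C\sqrt{\nu_k/b},\qquad
|\langle w,f_{D',k}-g_k\rangle_\circ|\le C\sqrt{q/b}\,\|w\|_\circ .\tag{3.4}$$

Thus MNR has the approximation power of $V_J$, while its cost per sample is governed by $\nu_k$. This gives our first main result.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold. Let $k$ be the smallest integer with $\lambda_k\le n^{-1/(2r+s)}$, and put $\bar r=\max\{r,1\}$ and $J=\lceil\bar rk\rceil$. For large $n$, with confidence at least $1-1/n$,*
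$$\|f_{D_1,k}-f_\rho\|_\rho\le Cn^{-\frac r{2r+s}},$$
*and $f_{D_1,k}$ uses $\tilde O(n^{1+\frac s{2r+s}})$ kernel evaluations and $\tilde O(n^{\frac{\bar rs}{2r+s}})$ centers.*

For $r\ge1$, Proposition 2.1 shows that this number of centers is optimal up to logarithms.

We turn to parameter selection. On a small subsample, the difference of two successive estimates is dominated by noise. By the second bound in (3.4), however, the noise terms of two independent subsamples are nearly orthogonal. We therefore take the inner product of two independent differences.

**Definition 3.4 (Selection by subsampled differences).** Construct centers up to the first level $J\ge1$ with $d_J\ge n\lambda_J$. For $1\le k\le J$ and $i=1,2$, let $D_{i,k}$ consist of the first $b_k=\lceil qn/\sqrt{d_k}\rceil$ pairs of $D_i$. Put
$$S_k=\big\langle f_{D_{1,k},k}-f_{D_{1,k},k-1},\ f_{D_{2,k},k}-f_{D_{2,k},k-1}\big\rangle_\circ .$$
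Scan $k=J,J-1,\dots,1$ and stop at the first index $\hat k$ with $S_{\hat k}>d_{\hat k}/n$. If there is none, set $\hat k=0$. Return $\hat f=f_{D_1,\hat k}$. If some $b_k$ violates the size condition of Definition 3.1, return zero instead.

The rule takes only $p$ as input. It does not use $r,s,B,C_0$ or $\sigma$.

**Theorem 3.5.** *Suppose Assumptions 1–3 hold with $1/2\le r\le p$. For large $n$, with confidence at least $1-1/n$,*
$$\|\hat f-f_\rho\|_\rho\le Cn^{-\frac r{2r+s}},$$
*and the total number of kernel evaluations is*
$$\tilde O\big(n^{1+\frac s{2r+s}}+n^{1+\frac s{2+2s}}\big).$$
*The first term dominates whenever $r\le1+s/2$.*

The table lists the exponent $\alpha$ in the cost $n^{1+\alpha+o(1)}$ of attaining the minimax rate.

| Method | Needs $r,s$ | $\alpha$ | $\alpha$ at $r=2$, $s=1/2$ |
|---|---|---|---|
| Nyström [3, 7] | yes | $\bar rs/(2r+s)$ | $2/9$ |
| Divide-and-conquer [9] | yes | $1/(2r+s)$ | $2/9$ |
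| Theorem 3.3 | yes | $s/(2r+s)$ | $1/9$ |
| Nyström with hold-out | no | $s/(1+s)$ | $1/3$ |
| Theorem 3.5 | no | $\max\{s/(2r+s),\,s/(2+2s)\}$ | $1/6$ |

The savings extend to arithmetic operations. Orthonormalizing the centers in order turns each $P_j$ into a truncation of coordinates, so a product with $\tilde T$ costs (3.3). By Lemmas 4.2 and 4.4, $\tilde T+\lambda$ is spectrally within a factor $3$ of $W_J+\lambda$ on $V_J$. Hence $q$ preconditioned Richardson steps solve each system to relative accuracy $(8/9)^q$.

The sampling probabilities and factorizations take a further $\tilde O(\lambda_J^{-1}\nu_J^{\omega-1})$ operations, where $\omega\in(2,3]$ is the exponent of the matrix multiplication algorithm used. This term is absorbed in Theorem 3.3 if $s\le1/(\omega-1)$, and in Theorem 3.5 if $\omega\le5/2$.

We have not optimized the logarithmic factors. We also do not prove a lower bound on the evaluations of arbitrary algorithms, and so do not claim that the second term in Theorem 3.5 is necessary.

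## 4. Proofs

Let $T$ denote $L_K$ acting on $\mathcal H_K$. For $\mu>0$, define the dual norms
$$\|g\|_\mu^2=\langle g,(T+\mu)g\rangle_K=\|g\|_\rho^2+\mu\|g\|_K^2,\qquad \|w\|_{-\mu}=\|(T+\mu)^{-1/2}w\|_K .$$
There are at most $\log_2n\le2\sqrt q$ levels, so union bounds over them preserve overwhelming probability. We use four known inequalities.

**Lemma 4.1.**

(a) ([20, Section 3]) *Let $X_i$ be independent positive finite-rank operators with $\|X_i\|\le\beta$ and $\Sigma=\sum\mathbb EX_i\preceq I$. If $0<\eta\le1$ and $\beta\le\eta^2/4$, then*
$$\mathbb P\Big(\Big\|\sum X_i-\Sigma\Big\|>\eta\Big)\le14(1+\mathrm{Tr}\,\Sigma)e^{-3\eta^2/(8\beta)}.$$

(b) ([21, Lemma 2]) *Let $\xi_1,\dots,\xi_u$ be i.i.d. in a Hilbert space with $\|\xi_i\|\le\beta$. With probability at least $1-2e^{-q}$,*
$$\Big\|\frac1u\sum\xi_i-\mathbb E\xi_1\Big\|\le\frac{2\beta q}u+\sqrt{\frac{2q\,\mathbb E\|\xi_1\|^2}u}.$$

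(c) ([22]) *Let $\varepsilon$ have independent centered $\sigma$-sub-Gaussian coordinates, and let $A$ be linear. With probability at least $1-e^{-q}$, $\|A\varepsilon\|\le\sigma(\|A\|_{HS}+\sqrt{2q}\|A\|)$.*

(d) (Bernstein) *If $Y$ is a sum of independent variables in $[0,\beta]$, then $\mathbb EY/2-q\beta\le Y\le2\mathbb EY+q\beta$ with probability at least $1-2e^{-3q/8}$.*

The next lemma is a population version of the sampling guarantee in [5].

**Lemma 4.2.** *The following event $\mathcal E$ holds w.o.p. For every $j\ge0$ with $q2^{j+1}\le n$,*
$$\tfrac12(T+\lambda_j)\preceq W_j+\lambda_j\preceq\tfrac32(T+\lambda_j),\tag{4.1}$$
*and, if $j\ge1$, $\nu_j/3\le d_j\le8\nu_j$.*

**Proof.** For $j=0$, (4.1) follows from $\|T\|\le1$. Condition on the first $j-1$ levels and assume (4.1) at level $j-1$. Then
$$\tfrac12(T+\lambda_j)\preceq W_{j-1}+\lambda_{j-1}\preceq3(T+\lambda_j),$$
and hence
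$$\tfrac23\lambda_j\|K_x\|_{-\lambda_j}^2\le\pi_j(x)\le4\lambda_j\|K_x\|_{-\lambda_j}^2 .$$
Thus $(T+\lambda_j)^{-1/2}W_j(T+\lambda_j)^{-1/2}$ is a sum of independent positive operators of norm at most $3/(2q)$. Its mean is $T(T+\lambda_j)^{-1}$, whose trace is at most $n$. Lemma 4.1(a) with $\eta=1/2$ gives (4.1).

The binomial variable $m_j$ has mean between $\frac23q\mathcal N(\lambda_j)$ and $4q\mathcal N(\lambda_j)$. Lemma 4.1(d) gives $\mathcal N(\lambda_j)/3-1\le m_j/q\le8\mathcal N(\lambda_j)+1$, which implies the bounds on $d_j$. Induction and a union bound finish the proof. ∎

From now on we condition on an outcome in $\mathcal E$. Since $W_j$ vanishes on $V_j^\perp$, (4.1) gives
$$\|g\|_\rho^2\le\lambda_j\|g\|_K^2\qquad(g\perp V_j).\tag{4.2}$$
For $\mu\ge\lambda_j$, it follows that $\|(I-P_j)g\|_\mu\le\sqrt{2\mu}\|g\|_K$ for all $g$. Therefore
$$\|P_jg\|_\mu\le3\|g\|_\mu\qquad(\mu\ge\lambda_j).\tag{4.3}$$
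Applying (4.2) at level $j-1$, and then duality to $\|Q_jw\|_K^2=\langle Q_jw,w\rangle_K$, gives
$$\|Q_jw\|_{\lambda_j}\le2\sqrt{\lambda_j}\|Q_jw\|_K,\qquad \|Q_jw\|_K\le2\sqrt{\lambda_j}\|w\|_{-\lambda_j}.\tag{4.4}$$
Write $T_V=P_JTP_J$, regarded as an operator on $V_J$. The normal equation of (3.2) is
$$(T_V+\lambda)g^t=P_JTf_\rho+\lambda g^{t-1}.\tag{4.5}$$

**Lemma 4.3.** *Let $0\le k\le J$ and $\lambda=\lambda_k$. Under Assumption 2,*
$$\|g^t\|_K\le C,\qquad \|f_\rho-g^t\|_\lambda\le C\sqrt\lambda\qquad(1\le t\le p),\tag{4.6}$$
$$\|f_\rho-g_k\|_\rho\le C\big(\lambda_k^r+\lambda_J^{\min\{r,1\}}\big),\tag{4.7}$$
$$\|g_k-g_{k-1}\|_{\lambda_k}\le\tfrac p2\|f_\rho-g_{k-1}\|_\rho\qquad(k\ge1).\tag{4.8}$$

**Proof.** Comparing $g^t$ with $P_Jf_\rho$ in (3.2) and using (4.2), we get
$$\|g^t-f_\rho\|_\rho^2+\lambda\|g^t-g^{t-1}\|_K^2\le\lambda B^2+\lambda(B+\|g^{t-1}\|_K)^2 .$$
Induction on $t$ proves (4.6).

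Let $U:V_J\to L^2_{\rho_X}$ be the inclusion and $L_V=UU^*$. Then $U^*U=T_V$ and $U^*f_\rho=P_JTf_\rho$, and (4.2) gives $0\preceq L_K-L_V\preceq\lambda_J$. Put $\gamma_\lambda(\tau)=(\lambda/(\tau+\lambda))^p$. Solving (4.5) yields
$$g_k=\varphi_\lambda(T_V)U^*f_\rho,\qquad \varphi_\lambda(\tau)=\frac{1-\gamma_\lambda(\tau)}\tau,\qquad f_\rho-Ug_k=\gamma_\lambda(L_V)f_\rho ,$$
where $\varphi_\lambda$ is extended continuously to $0$. Since $r\le p$, we have $\|\gamma_\lambda(L_V)L_V^r\|\le\lambda^r$. Moreover,
$$\|L_K^r-L_V^r\|\le C\lambda_J^{\min\{r,1\}}.$$
For $r\le1$, this follows from operator monotonicity, since $L_V^r\preceq L_K^r\preceq(L_V+\lambda_J)^r\preceq L_V^r+\lambda_J^r$. For $r>1$, expand $\tau^r=\sum_l\binom rl(\tau-1)^l$ on $[0,1]$, and use $\sum_ll|\binom rl|<\infty$ together with $\|(L_K-I)^l-(L_V-I)^l\|\le l\lambda_J$. This proves (4.7).

Finally, put $\psi=\varphi_\lambda-\varphi_{2\lambda}$. Then
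$$0\le\psi(\tau)=\frac{\gamma_{2\lambda}(\tau)}{\tau}\Big[1-\Big(1-\frac{\tau}{2(\tau+\lambda)}\Big)^p\Big]\le\frac{p\,\gamma_{2\lambda}(\tau)}{2(\tau+\lambda)} .$$
Consequently,
$$\|g_k-g_{k-1}\|_\lambda^2=\langle f_\rho,L_V(L_V+\lambda)\psi(L_V)^2f_\rho\rangle_\rho\le\tfrac{p^2}4\|\gamma_{2\lambda}(L_V)f_\rho\|_\rho^2,$$
which is (4.8). ∎

To control the multilevel error, we measure each truncation at its own scale. In the setting of Definition 3.1, define
$$\|g\|_*=\max_{a\le j\le J}\|P_jg\|_{\lambda_j}\qquad(g\in V_J).$$
By (4.1) and (4.3),
$$\|g\|_\rho\le\|g\|_{\lambda_J}\le\|g\|_*\le3\|g\|_\lambda,\qquad \|g\|_\circ\le2\|g\|_* .$$
Put $R=(T_V+\lambda)^{-1}$ and $F_j=\hat T_j-T$.

**Lemma 4.4.** *For all $z\in V_J$ and $w\in\mathcal H_K$,*
$$\|\lambda Rz\|_*\le4\|z\|_*,\qquad \|RP_jw\|_*\le9\|w\|_{-\lambda}\quad(a\le j\le J),\tag{4.9}$$
$$\|RQ_jw\|_*\le\frac{8\sqrt{\lambda_j}}{\lambda}\|Q_jw\|_K\quad(a<j\le J).\tag{4.10}$$
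*Moreover, for large $n$, the following hold w.o.p. over the inputs of $D'$. First,*
$$\|F_jg\|_{-\lambda_j}\le q^{-1}\|g\|_{\lambda_j}\qquad(g\in\mathcal H_K,\ a\le j\le J).\tag{4.11}$$
*Second, $\frac12(T_V+\lambda)\preceq\tilde T+\lambda\preceq\frac32(T_V+\lambda)$, and $\tilde R=(\tilde T+\lambda)^{-1}$ satisfies $\|\tilde Rz\|_*\le2\|Rz\|_*$ for all $z\in V_J$.*

**Proof.** We have $\lambda Rz=z-RT_Vz$ and $\|RT_Vz\|_\lambda\le\|z\|_\rho$. This gives the first bound in (4.9). For $v=RP_jw$, (4.3) gives
$$\|v\|_\lambda^2=\langle P_jv,w\rangle_K\le3\|v\|_\lambda\|w\|_{-\lambda},$$
which gives the second. Since $\|Q_jw\|_*=\|Q_jw\|_{\lambda_j}$, (4.10) follows from (4.4) and the first bound in (4.9).

Because $n_j\lambda_j\ge q^3$, Lemma 4.1(a) with $\beta=q^{-3}$ and $\eta=q^{-1}$ proves (4.11). If every $\hat T_j$ is replaced by $T$, the sum defining $\tilde T$ telescopes to $T_V$. Hence
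$$\Gamma:=\tilde T-T_V=P_aF_aP_a+\sum_{j>a}\big(Q_jF_jP_j+P_{j-1}F_jQ_j\big).\tag{4.12}$$
Note that $\|\cdot\|_{-\lambda}\le\|\cdot\|_{-\lambda_j}$ for $j\ge a$, and $\|Q_jg\|_{\lambda_j}\le2\|g\|_*$ for $j>a$. By (4.4) and (4.9)–(4.11),
$$\|R\Gamma g\|_*\le\frac{9+J(16+18)}q\|g\|_*\le\frac12\|g\|_*$$
for large $n$. The identity $\tilde R=(I+R\Gamma)^{-1}R$ gives the bound on $\tilde R$. The self-adjoint operator $R^{1/2}\Gamma R^{1/2}$ has the same spectrum as $R\Gamma$, which gives the operator inequalities. ∎

**Proof of Proposition 3.2.**

*Cost.* The space $V_j$ has $M_j\le8Jq\nu_j$ centers. Constructing all centers and their Gram matrix takes at most
$$\sum_{j=1}^Jq2^j(M_{j-1}+1)+M_J^2=\tilde O(\nu_J/\lambda_J)$$
evaluations, since $\nu_J\le\lambda_J^{-1}+q^5$. Level $j$ of the estimator needs $n_jM_j$ more. For $j\ge k$ we have $\lambda_j\nu_j\le\lambda\nu_k$. Hence $n_a\nu_a\le q^2b\nu_k$, and for $j>a$,
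$$n_j\nu_j\le q^2b\nu_k+2q^3\nu_J/\lambda_J .$$
Summing proves (3.3).

*Error decomposition.* Work on the event of Lemma 4.4. Put
$$\varepsilon_i=y_i-f_\rho(x_i),\qquad \zeta_j=\frac1{n_j}\sum_{i\le n_j}\varepsilon_iK_{x_i},\qquad \zeta=P_a\zeta_a+\sum_{j>a}Q_j\zeta_j .$$
Then $\hat y_j=Tf_\rho+F_jf_\rho+\zeta_j$. By (4.5) and (4.12),
$$(\tilde T+\lambda)(h^t-g^t)=\zeta+v_t+\lambda(h^{t-1}-g^{t-1}),$$
where
$$v_t=P_aF_a(f_\rho-P_ag^t)+\sum_{j>a}\big[Q_jF_j(f_\rho-P_jg^t)-P_{j-1}F_jQ_jg^t\big].$$
Therefore $f_{D',k}-g_k=u+A\varepsilon$, with
$$u=\sum_{t=1}^p(\lambda\tilde R)^{p-t}\tilde Rv_t,\qquad A\varepsilon=\sum_{t=1}^p(\lambda\tilde R)^{p-t}\tilde R\zeta .$$
The vector $u$ and the linear map $A$ depend on $D'$ only through its inputs. Lemma 4.4 gives $\|\lambda\tilde Rz\|_*\le8\|z\|_*$, so
$$\|u\|_*\le C\max_t\|Rv_t\|_*,\qquad \|A\varepsilon\|_*\le C\|R\zeta\|_* .$$

*The term $u$.* For fixed $g\in\mathcal H_K$, apply Lemma 4.1(b) to $g(x_i)K_{x_i}$. Since $n_j\lambda_j\ge q$, w.o.p.
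$$\|F_jg\|_K\le\frac{2q}{n_j}\|g\|_K+\sqrt{\frac{2q}{n_j}}\|g\|_\rho\le C\sqrt{\frac q{n_j}}\|g\|_{\lambda_j}.$$
The functions $f_\rho-P_jg^t$ and $Q_jg^t$ do not depend on $D'$. By (4.2), (4.4) and (4.6),
$$\|f_\rho-P_jg^t\|_{\lambda_j}\le C\sqrt\lambda,\qquad \|Q_jg^t\|_{\lambda_j}\le C\sqrt{\lambda_j}.$$
Now (4.9), (4.10) and $\|\cdot\|_{-\lambda}\le\lambda^{-1/2}\|\cdot\|_K$ give, w.o.p.,
$$\|u\|_*\le C\sqrt{\frac qb}+C\sum_{j>a}\sqrt{\frac{q\lambda_j}{\lambda n_j}}\le C\sqrt{\frac qb}+\frac{CJ}{\sqrt{qb}}\le C\sqrt{\frac qb}.\tag{4.13}$$

*The term $A\varepsilon$ in one direction.* Let $|\varepsilon|$ denote the Euclidean norm. By (4.11), $\hat T_j\preceq2(T+\lambda_j)$. Cauchy–Schwarz and (4.4) then give, for every $\varepsilon\in\mathbb R^b$,
$$\|\zeta_j\|_{-\lambda_j}\le\sqrt{2/n_j}\,|\varepsilon|,\qquad \|Q_j\zeta_j\|_K\le\sqrt{8\lambda_j/n_j}\,|\varepsilon|.\tag{4.14}$$
By (4.9), (4.10) and (3.1),
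$$\|A\varepsilon\|_*\le C\Big(\frac1{\sqrt b}+\sum_{j>a}\sqrt{\frac{\lambda_j}{q^2b\lambda}}\Big)|\varepsilon|\le\frac{C|\varepsilon|}{\sqrt b}.$$
The linear form $\varepsilon\mapsto\langle w,A\varepsilon\rangle_\circ$ therefore has norm at most $C\|w\|_\circ/\sqrt b$. Given the inputs, Assumption 1 bounds its absolute value by $C\sqrt{q/b}\,\|w\|_\circ$ with probability at least $1-2e^{-q}$. With (4.13), this proves the second bound in (3.4).

*The norm of $A\varepsilon$.* The map $\varepsilon\mapsto(T+\lambda)^{-1/2}\zeta_a$ has norm at most $\sqrt{2/b}$. By Lemma 4.1(d) and $b\lambda\ge q$, its squared Hilbert–Schmidt norm satisfies, w.o.p.,
$$b^{-2}\sum_{i\le b}\|K_{x_i}\|_{-\lambda}^2\le(2\mathcal N(\lambda)+1)/b .$$
Lemma 4.1(c) and (4.9) give $\|RP_a\zeta_a\|_*\le C\sqrt{\nu_k/b}$.

For $j>a$, the map $\varepsilon\mapsto Q_j\zeta_j$ has rank at most $m_j\le8q\nu_j$. Lemma 4.1(c) and (4.14) give $\|Q_j\zeta_j\|_K\le C\sqrt{q\lambda_j\nu_j/n_j}$ w.o.p. By (4.10) and (3.1),
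$$\|RQ_j\zeta_j\|_*\le C\sqrt{\frac{\lambda_j\nu_j}{qb\lambda}}\le C\sqrt{\frac{\nu_k}{qb}} .$$
Summing over at most $2\sqrt q$ levels yields $\|A\varepsilon\|_*\le C\sqrt{\nu_k/b}$. Since $q\le\nu_k$, this and (4.13) prove the first bound in (3.4). ∎

**Proof of Theorem 3.3.** We have $\lambda_J\asymp n^{-\bar r/(2r+s)}$ and $\bar r<2r+s$. Hence $n\lambda_J\ge q^3$ for large $n$, and the estimator is well defined. Also, $\lambda_J^{\min\{r,1\}}\le\lambda_k^r$. By (3.4) and (4.7), w.o.p.
$$\|f_{D_1,k}-f_\rho\|_\rho\le C\big(\lambda_k^r+\sqrt{\nu_k/n}\big)\le Cn^{-r/(2r+s)}.$$
Assumption 3 gives $\nu_k=\tilde O(n^{s/(2r+s)})$ and $\nu_J=\tilde O(n^{\bar rs/(2r+s)})$. Since $\bar r(1+s)\le2r+s$, we also have $\nu_J/\lambda_J=\tilde O(n)$. Proposition 3.2 now gives both counts. ∎

For Theorem 3.5 we need one more lemma. Write $\delta_k=g_k-g_{k-1}$.

**Lemma 4.5.** *Suppose Assumptions 1 and 2 hold and $n$ is large. In Definition 3.4,*
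$$\nu_J/12\le n\lambda_J\le8\nu_J,\tag{4.15}$$
*and every $b_k$ satisfies the size condition. Moreover, w.o.p., for all $1\le k\le J$,*
$$S_k>\frac{d_k}n\ \Longrightarrow\ \|\delta_k\|_\circ^2\ge\frac{d_k}{2n},\qquad\quad S_k\le\frac{d_k}n\ \Longrightarrow\ \|\delta_k\|_\circ^2\le\frac{2d_k}n .$$

**Proof.** The last level with $q2^{j+1}\le n$ has $n\lambda_j<4q\le d_j$, so the construction stops before $D_0$ is exhausted. Since $d_1\le2+q^5<n/2$, we have $J\ge2$. The minimality of $J$ gives
$$8\nu_J\ge d_J\ge n\lambda_J>d_{J-1}/2\ge\nu_{J-1}/6\ge\nu_J/12 .$$
Consequently $b_k\lambda_J\ge q\sqrt{\nu_J}/34\ge q^3$ for large $n$. Also $b_k\le n$, because $d_k\ge q^5$.

Write $f_{D_{i,k},k}-f_{D_{i,k},k-1}=\delta_k+e_i$. Given the construction of the centers, $J$, $b_k$ and $\delta_k$ are fixed, and $e_1,e_2$ are independent. Apply (3.4) at levels $k$ and $k-1$. Use it with $w=\delta_k$ for both samples, and with $w=e_2$ for the first sample conditionally on $D_2$. W.o.p.,
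$$\big|S_k-\|\delta_k\|_\circ^2\big|\le C\sqrt{\frac q{b_k}}\|\delta_k\|_\circ+\frac{C\sqrt{q\nu_k}}{b_k}\le\frac14\|\delta_k\|_\circ^2+\frac{C\sqrt{q\nu_k}}{b_k},$$
where the last step uses $q\le\nu_k$. Since $\nu_k\le3d_k$ and $b_k\ge qn/\sqrt{d_k}$, the final term is at most $Cd_k/(\sqrt q\,n)$. For large $n$ this is at most $d_k/(4n)$, and both implications follow. ∎

**Proof of Theorem 3.5.** Work on the event of Lemma 4.5, intersected with the first bound in (3.4) for $D'=D_1$ and all $0\le k\le J$. Together with $\mathcal E$, this has probability at least $1-1/n$ for large $n$.

Put $\epsilon=n^{-r/(2r+s)}$, and let $k^*$ be the smallest integer with $\lambda_{k^*}\le n^{-1/(2r+s)}$. By (4.15) and Assumption 3,
$$\lambda_J\le Cn^{-1/(1+s)},\qquad \nu_J\le Cn^{s/(1+s)}.\tag{4.16}$$
Since $r\ge1/2$ and $s\le1$, it follows that $\lambda_J^{\min\{r,1\}}\le C\epsilon$. With $k'=\min\{k^*,J\}$, (4.7) gives
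$$\|f_\rho-g_k\|_\rho\le C\epsilon\qquad(k'\le k\le J).\tag{4.17}$$
We claim that
$$\nu_{\hat k}\le Cn\epsilon^2,\qquad \|f_\rho-g_{\hat k}\|_\rho\le C\epsilon .\tag{4.18}$$

Suppose first that $\hat k>k'$. The second bound is then (4.17). The scan stopped at $\hat k$, so Lemma 4.5, (4.1), (4.8) and (4.17) give
$$\frac{\nu_{\hat k}}{6n}\le\|\delta_{\hat k}\|_\circ^2\le C\|f_\rho-g_{\hat k-1}\|_\rho^2\le C\epsilon^2 .$$

Suppose next that $\hat k\le k'$. Then $\nu_{\hat k}\le\nu_{k^*}\le Cn\epsilon^2$. The scan did not stop at any $k>\hat k$, so Lemma 4.5 gives
$$\|g_{k'}-g_{\hat k}\|_\rho\le\sqrt2\sum_{k=\hat k+1}^{k'}\|\delta_k\|_\circ\le C\sum_{k=1}^{k'}\sqrt{\frac{\nu_k}n}\le C\,\frac{\lambda_{k^*}^{-s/2}+Jq^{5/2}}{\sqrt n}\le C\epsilon .$$
With (4.17), this proves (4.18) in the second case.

By (3.4) and (4.18),
$$\|\hat f-f_\rho\|_\rho\le C\sqrt{\nu_{\hat k}/n}+C\epsilon\le C\epsilon .$$
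Finally, $\nu_J/\lambda_J\le12n$ and $b_k\nu_k=\tilde O(n\sqrt{\nu_J})$. By (3.3), the construction, the scan and the final fit together take $\tilde O(n\sqrt{\nu_J}+n\nu_{\hat k})$ evaluations. Substituting (4.16) and (4.18) completes the proof. ∎

**Proof of Proposition 2.1.** Let $N=2m$ and $\mu=N^{-1/s}$. Take $\mathcal X=\{1,\dots,N\}$ with the uniform distribution, $y\equiv1$, and
$$K(x,x')=\tfrac12\big(1+N\mu\,\mathbf 1\{x=x'\}\big).$$
Then $K(x,x)\le1$. The operator $L_K$ has eigenvalue $(1+\mu)/2$ on the constants and $\mu/2$ on their orthogonal complement. Thus $\|L_K^{-r}f_\rho\|_\rho\le2^r$. The inequality $\tau/(\tau+\lambda)\le(\tau/\lambda)^s$ gives $\mathcal N(\lambda)\le(1+N\mu^s)\lambda^{-s}=2\lambda^{-s}$.

Let $g=\sum_z\alpha_zK_z$ have at most $m$ nonzero coefficients, and put $\theta=\sum_z\alpha_z$. The mean of $g$ is $\bar g=\theta(1+\mu)/2$, so $|\bar g|\le|\theta|$. By Cauchy–Schwarz, $\sum_z\alpha_z^2\ge\theta^2/m$. Hence
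$$\mathrm{Var}(g)=\frac{\mu^2}4\Big(N\sum_z\alpha_z^2-\theta^2\Big)\ge\frac{\mu^2\theta^2}4\ge\frac{\mu^2\bar g^2}4 .$$
Considering $\bar g\le1/2$ and $\bar g>1/2$ separately, we obtain
$$\|g-f_\rho\|_\rho^2\ge(1-\bar g)^2+\mu^2\bar g^2/4\ge\mu^2/16 .\qquad∎$$

## References

[1] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

[2] G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.

[3] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

[4] A. Rudi, L. Carratino, L. Rosasco. FALKON: An optimal large scale kernel method. *NeurIPS*, 2017.

[5] A. Rudi, D. Calandriello, L. Carratino, L. Rosasco. On fast leverage score sampling and optimal learning. *NeurIPS*, 2018.

[6] M. Fernández, D. P. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. *ICML*, 2019.

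[7] J. Lin, V. Cevher. Convergences of regularized algorithms and stochastic gradient methods with random projections. *JMLR*, 2020.

[8] C. Wang, Y. Wang. Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948, 2026.

[9] J. Lin, V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR*, 2020.

[10] A. Caponnetto, Y. Yao. Cross-validation based adaptation for regularization operators in learning theory. *Anal. Appl.*, 2010.

[11] G. Blanchard, P. Mathé, N. Mücke. Lepskii principle in supervised learning. arXiv preprint, 2019.

[12] S.-B. Lin. Adaptive parameter selection for kernel ridge regression. arXiv:2312.05885, 2023.

[13] C. Wang, Z. Chen, Y. Wang. Adaptive regularization for random features: A neighboring early-stopping rule with oracle-rate guarantees. arXiv:2608.25513, 2026.

[14] M. Nguyen, N. Mücke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.

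[15] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 1998.

[16] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[17] S. V. Pereverzev. Optimization of projection methods for solving ill-posed problems. *Computing*, 1995.

[18] P. J. Bickel, Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A*, 1988.

[19] D. J. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

[20] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

[21] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 2007.

[22] D. Hsu, S. M. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
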